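# The Exact Limit to the Virtue of Complexity under an Information Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor predicts returns with $P$ features and $T$ observations, but in each period her infrastructure transmits only a limited amount of information about the features. In the Gaussian model with $P/T\to c$ and arbitrary feature covariance, we find the highest attainable out-of-sample R-squared and Sharpe ratio. The optimization is jointly over all fixed measurement technologies within a Shannon or Fisher information budget, all learning algorithms, and all timing strategies. The optimum measures the leading principal components with Gaussian noise and ignores the others. In contrast to classical reverse water-filling, the information allocated to a component jumps at the cutoff. Every technology that attains the optimal R-squared has the same limiting spectrum. Thus, below an explicit budget, the investor must discard features even when all of them are equally informative. In a very complex world, the marginal feature receives 0.906 bits.

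**Keywords:** Return prediction, model complexity, rational inattention, rate distortion, random matrix theory

**JEL classification:** C55, D83, G11

## 1 Introduction

How many features should an investor use to predict returns? Kelly et al. (2024) show that when features are observed perfectly and shrinkage is optimal, each additional feature helps. Cartea et al. (2025), henceforth CJS, observe that infrastructure is limited, so that measuring more features means measuring each of them less well. For independent features and ridge regression, they show that performance can peak at an intermediate level of complexity.

That conclusion rests on a postulated relation between noise and the number of features. It leaves open whether a better use of the same infrastructure would remove the limit. Three examples show how wide the investor's options are.

First, she may follow CJS and observe a fraction $q$ of the features, each with noise variance $aq$. The sum of the precisions is then $P/a$ for every $q$, so this is one way of spending a fixed precision budget.

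Second, she may store a fixed number of bits per period. She can keep a few features accurately, keep the signs of many, or compress the whole vector with a nonlinear encoder.

Third, she may let her attention depend on the state. She can record only the features that are currently extreme, or concentrate her resources on some periods and neglect the others.

In the last two examples, measurement error is non-Gaussian, heteroskedastic, and dependent on the signal, and there is no evident reason to use ridge regression. This leads to our question: *What is the best performance that a given infrastructure allows, and does attaining it require the investor to give up features?*

We make two main contributions. First, Theorem 1 gives the exact frontier of the R-squared and of the Sharpe ratio as the solution of one scalar equation. The upper bound imposes no structure on the measurement technology beyond its information cost, and none on the learning algorithm or the trading rule. The bound is attained by ridge regression on noisy principal components, combined with a nonlinear timing rule.

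Second, we show that limited complexity is necessary. The optimal allocation of information is unique and discontinuous (Proposition 3), and every technology that attains the optimal R-squared reproduces its spectrum (Theorem 2). The reason is that noise hurts twice: it obscures the current value of a feature, and it slows the learning of the feature's coefficient. The value of a weakly measured feature is therefore quadratic in its reliability, while its cost is linear. For independent features and a precision budget, the threshold that CJS find within their parametric family turns out to be the threshold over all technologies.

One strand of the literature studies high-dimensional prediction when the features are given. It includes the asymptotics of ridge regression (Dobriban and Wager, 2018) and statistical limits on what investors can learn (Da et al., 2024; Chen et al., 2025). A second strand analyzes particular ways of degrading the data, such as coarse graining (Nguyen et al., 2025), low-precision features (Zhang et al., 2019; Zhang et al., 2026), one-bit quantization (Hill and Slawski, 2026), and random spherical codes (Kipnis and Reeves, 2021). Li et al. (2018) study minimax prediction from a rate-limited description that is tailored to the prediction task. In our problem the same channel limits both learning and prediction. To our knowledge, no sharp bound over all channels was known for this problem.

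Our study also relates to information choice. The two costs we use are those of Sims (2003) and Hébert and Woodford (2021). With known coefficients, a quadratic loss with Shannon cost leads to reverse water-filling (Cover and Thomas, 2006, Chapter 10). Nonconcavity in the value of information goes back to Radner and Stiglitz (1984), and Van Nieuwerburgh and Veldkamp (2010) derive specialization from increasing returns to information. Here, increasing returns come from estimation error.

Section 2 presents the model and Section 3 the estimator. Section 4 states the results, Section 5 illustrates their size, and Section 6 concludes. All proofs are in Appendix A.

## 2 Model

### 2.1 Asset dynamics

Excess returns follow

$$R_{t+1}=F_t^\intercal\beta+\epsilon_{t+1},\qquad F_t=\Psi^{1/2}X_t\in\mathbb R^P. \tag{1}$$

**Assumption 1.** The variables $X_t\sim N(0,I_P)$, $\epsilon_{t+1}\sim N(0,1)$, and $\beta\sim N(0,bI_P/P)$ are mutually independent, where $b>0$.

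**Assumption 2.** The matrix $\Gamma=b\Psi$ has eigenvalues $L\ge\gamma_1\ge\dots\ge\gamma_P\ge0$, for a constant $L$, and orthonormal eigenvectors $u_1,\dots,u_P$. As $P\to\infty$, the empirical distribution of the eigenvalues converges to a law $H\neq\delta_0$, and $P/T\to c\in(0,\infty)$.

The variance of returns converges to $d_0=1+\mathbb E_H[\gamma]$. We write $\tau=P^{-1}\operatorname{tr}$, and $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ for the spectral, Frobenius, and trace norms.

### 2.2 Infrastructure

A *technology* is a Markov kernel $Q$ from $\mathbb R^P$ to a standard Borel space. In period $t$ the investor sees only a message $M_t\sim Q(\cdot\mid X_t)$. The pairs $(X_t,M_t)$ are i.i.d. and independent of $\beta$ and of the innovations. Thus, the technology may depend on $(\Psi,b,T)$, but it is fixed before the sample is drawn. Anything computed from the messages and returns, including features learned by a neural network, is part of the learning algorithm.

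We fix one of two costs. The *Shannon cost* is $\mathcal C(Q)=P^{-1}I(X;M)$, where $I$ is mutual information in nats. A message with $K$ bits costs at most $K\log2/P$. The *precision cost* is

$$\mathcal C(Q)=P^{-1}\,\mathbb E\,|\nabla_X\log p(M\mid X)|^2 .$$

It is defined when $Q$ has a density $p$ with respect to a $\sigma$-finite measure and $\sqrt{p(M\mid\cdot)}$ has a locally square-integrable weak gradient. Otherwise it is infinite. For $\Psi=I_P$, the partial model of CJS has precision cost $1/a$.

The *Gaussian technology* with reliabilities $s_1,\dots,s_P\in[0,1)$ reports

$$M_j=\sqrt{s_j}\,u_j^\intercal X+\sqrt{1-s_j}\,Y_j,\qquad Y\sim N(0,I_P). \tag{2}$$

Its cost is $P^{-1}\sum_j\ell(s_j)$, where

$$\ell(s)=-\tfrac12\log(1-s)\quad\text{(Shannon)},\qquad \ell(s)=\frac{s}{1-s}\quad\text{(precision)}.$$

We set $\ell(1)=\infty$. The budget is a constant $\kappa\in(0,\infty)$.

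### 2.3 Portfolio: performance evaluation

Let $\mathcal T=\{(M_t,R_{t+1})\}_{t=1}^T$ be the training sample. Let $(X,M,R)$ be the features, message, and return of the next period, and let $\mathcal F=\sigma(\mathcal T,M)$ and $\mu=\mathbb E[R\mid\mathcal F]$. Expectations include the draw of $\beta$. The best R-squared over all $\mathcal F$-measurable forecasts is

$$\mathcal R^2(Q)=\frac{\mathbb E[\mu^2]}{\mathbb E[R^2]}=1-\frac{\mathbb E\operatorname{Var}(R\mid\mathcal F)}{\mathbb E[R^2]}. \tag{3}$$

As in CJS, the Sharpe ratio of a position $\pi$ is $\mathbb E[\pi R]/\sqrt{\mathbb E[\pi^2R^2]}$. By the Cauchy–Schwarz inequality, its supremum over $\mathcal F$-measurable positions satisfies (Hansen and Richard, 1987)

$$\mathrm{SR}(Q)^2=\mathbb E\left[\frac{\mu^2}{\mu^2+\operatorname{Var}(R\mid\mathcal F)}\right]. \tag{4}$$

## 3 Ridge regression on filtered features

For any technology, define

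$$\hat F=\mathbb E[F\mid M],\qquad V=\operatorname{Cov}(X\mid M),\qquad x=\sqrt{b/P}\,\hat F,\qquad \sigma^2=1+\tau(\Gamma V).$$

Here, $\sigma^2$ is the variance of the innovation plus that of the unmeasured signal. The weighted ridge forecast $\hat\mu$ is given by

$$G=\Big(I+\sum_{t=1}^T\frac{x_tx_t^\intercal}{\sigma_t^2}\Big)^{-1},\qquad\hat\theta=G\sum_{t=1}^T\frac{x_tR_{t+1}}{\sigma_t^2},\qquad\hat\mu=x^\intercal\hat\theta. \tag{5}$$

For a Gaussian technology, $\sigma^2$ is constant and (5) is ordinary ridge regression on $\hat F$.

With $\bar G=\mathbb E[G]$, define

$$D=\sigma^2+x^\intercal\bar Gx\ \ge 1. \tag{6}$$

This function of the current message plays the role of the forecast error variance. It can remain random in the limit, for example when some periods are measured better than others.

## 4 Theoretical properties of measurement technologies

All limits are taken along a sequence of technologies indexed by $P$. For $n\ge0$, $d>0$, $r\in[0,1)$, and $Z\sim N(0,1)$, let

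$$\phi_d(n)=\frac{n^2}{n+cd},\qquad f(r)=\mathbb E\left[\frac{rZ^2}{rZ^2+1-r}\right].$$

The function $\phi_d$ is increasing, strictly convex, and 1-Lipschitz.

### 4.1 Random matrix theory

The usual deterministic equivalents assume that quadratic forms in the features concentrate (Bai and Zhou, 2008). Filtered features need not have this property, but a leave-one-out argument still applies.

**Proposition 1.** *Let Assumptions 1 and 2 hold. For any sequence of technologies, let $N=P\,\mathbb E[xx^\intercal/D]$. Then $x^\intercal(G-\bar G)x\to0$ in $L^2$, $\|\bar G-(I+N/c)^{-1}\|_1=o(P)$, and*

$$d_0\,\mathbb E[1/D]-1=\tau\big(\phi_1(N)\big)+o(1). \tag{7}$$

Call a sequence of technologies *regular* if $\mathbb E\|V\|=o(P)$. For regular technologies, no learning algorithm improves on (5).

**Proposition 2.** *Let Assumptions 1 and 2 hold. Suppose that the technologies are regular and that $D$ converges in law to $D_\infty$. Then $1\le D_\infty\le d_0$, and:*

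*(i) $\mu-\hat\mu\to0$ in $L^2$ and $\operatorname{Var}(R\mid\mathcal F)-D\to0$ in $L^1$.*

*(ii) $(D,\hat\mu)$ converges in law to $(D_\infty,\sqrt{d_0-D_\infty}\,Z)$, with $Z$ independent of $D_\infty$.*

*(iii) $\mathcal R^2(Q)\to1-\mathbb E[D_\infty]/d_0$ and $\mathrm{SR}(Q)^2\to\mathbb E f(1-D_\infty/d_0)$.*

Regularity can be bought at a negligible cost. The next lemma is an application of the stochastic localization argument of Eldan (2020); see also El Alaoui and Montanari (2022).

**Lemma 1.** *Every technology can be augmented by a Gaussian signal about $X$ so that its cost increases by at most $P^{-1/2}$ and $\mathbb E\|V\|\le P^{3/4}$.*

Let $\nu$ be a law of a pair $(\gamma,s)\in[0,L]\times[0,1]$ with first marginal $H$. We have

$$\frac{d_0-\mathbb E_\nu\phi_d(\gamma s)}{d}=\frac{1+\mathbb E_\nu[\gamma(1-s)]}{d}+\mathbb E_\nu\left[\frac{c\gamma s}{\gamma s+cd}\right]. \tag{8}$$

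The right-hand side decreases strictly from $\infty$ to $0$ in $d$. Hence it equals one at a unique point $d(\nu)\ge1$.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Let $S=\sum_js_ju_ju_j^\intercal$ with $s_j\in[0,1]$, and suppose that the empirical law of $(\gamma_j,s_j)$ converges to $\nu$. If $\mathbb E\|V-(I-S)\|_1=o(P)$, then the technologies are regular and $D\to d(\nu)$ in probability.*

The Gaussian technology (2) has $V=I-S$, so the corollary applies to it.

### 4.2 Asymptotic results

An *allocation* is a law $\nu$ as above with $\mathbb E_\nu\ell(s)\le\kappa$. Allocations form a weakly compact set, so we can define

$$W(d)=\max_{\nu}\ \mathbb E_\nu\left[\frac{\gamma^2s^2}{\gamma s+cd}\right]. \tag{9}$$

The function $W$ is Lipschitz. By (8), $(d_0-W(d))/d$ decreases strictly from $\infty$ to $0$. Therefore, there is a unique $d_*\ge1$ such that

$$d_*+W(d_*)=d_0, \tag{10}$$

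and $d+W(d)\ge d_0$ holds if and only if $d\ge d_*$. Let $r_*=1-d_*/d_0$. Let $\nu_*$ attain $W(d_*)$, so that $d(\nu_*)=d_*$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix either cost.*

*(i) Every sequence of technologies with $\limsup\mathcal C(Q)\le\kappa$ satisfies*

$$\limsup\mathcal R^2(Q)\le r_*,\qquad\limsup\mathrm{SR}(Q)\le\sqrt{f(r_*)}.$$

*(ii) There are Gaussian technologies with $\mathcal C(Q)\le\kappa$ for which the forecast (5) and the position*

$$\hat\pi=\hat\mu/(\hat\mu^2+d_*)$$

*attain both bounds in the limit.*

*(iii) For the Shannon cost, both bounds are also attained by deterministic encoders with at most $e^{\kappa P}$ possible messages.*

Part (iii) gives the Shannon frontier an operational meaning: it is the best performance available to an investor who stores $\kappa/\log2$ bits per feature in each period.

Given the messages, (5) is linear in the returns, so its R-squared depends on $\beta$ and the innovations only through their first two moments. Hence $r_*$ is also the best R-squared that can be guaranteed over all distributions of these variables with the moments in Assumption 1.

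The main difficulty in (i) is that a technology may vary its accuracy and its focus across states. In (7), a training period has weight $1/D$, so accurately measured periods are disproportionately informative. The proof shows that this gain never covers its information cost. It yields the stronger inequality $\mathbb E\log D_\infty\ge\log d_*$, from which both bounds follow.

### 4.3 Optimal complexity

Let $\eta(s)=s\ell'(s)/\ell(s)$ be the elasticity of the cost. It equals $(e^{2\ell(s)}-1)/(2\ell(s))$ for the Shannon cost and $1/(1-s)$ for the precision cost. In both cases it increases from $1$ to $\infty$. For $k>0$, let $s_\circ(k)$ be the unique root of

$$\eta(s)=1+\frac{k}{s+k}. \tag{11}$$

As $k\to\infty$, $s_\circ(k)$ increases to the root $s_\infty$ of $\eta(s)=2$. For the Shannon cost, $s_\infty\approx0.7153$, which costs $0.906$ bits. For the precision cost, $s_\circ(k)=\sqrt{k^2+k}-k$ and $s_\infty=1/2$.

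**Proposition 3.** *For each $d>0$, the maximizer in (9) is unique, exhausts the budget, and keeps $s$ bounded away from one. It is described by constants $\lambda>0$ and $\gamma_*\in(0,L]$ as follows.*

*(i) Components with $\gamma<\gamma_*$ receive $s=0$.*

*(ii) Components with $\gamma>\gamma_*$ receive the larger root $s(\gamma)$ of $\gamma\phi_d'(\gamma s)=\lambda\ell'(s)$.*

*(iii) An atom of $H$ at $\gamma_*$ is split between $0$ and $s(\gamma_*)$.*

*The function $s(\gamma)$ increases on $[\gamma_*,\infty)$ and starts at $s(\gamma_*)=s_\circ(cd/\gamma_*)>0$.*

Let $q_*=\nu_*(s>0)$ be the fraction of components that are measured. Since $d_*\ge1$ and $\gamma_*\le L$, for every spectrum we have

$$q_*\le\frac{\kappa}{\ell(s_\circ(c/L))}.$$

Thus, the optimal number of features is at most proportional to the budget. For the Shannon cost, the constant of proportionality tends to about $1.10$ features per bit as $c\to\infty$.

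The next theorem shows that no other technology can reach the frontier while spreading its information more widely.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\limsup\mathcal C(Q)\le\kappa$ and $\mathcal R^2(Q)\to r_*$. Then the empirical eigenvalue distribution of $b\operatorname{Cov}(\hat F)$ converges to the law of $\gamma s$ under $\nu_*$.*

The limit has an atom of mass $1-q_*$ at zero and no mass in $(0,\gamma_*s(\gamma_*))$. Hence the filtered features of every optimal technology have asymptotic effective dimension $q_*P$, whatever the dimension of its messages.

### 4.4 Independent features

When $\Psi=I_P$, all features are equally informative, so there are no inferior features to discard. The investor may nevertheless have to discard some.

**Corollary 2.** *Let $\Psi=I_P$. Let $s_c\in(0,s_\infty)$ be the unique root of*

$$\big(2-\eta(s)\big)\left(1+\frac{1+b(1-s)}{b\,s\,(\eta(s)-1)}\right)=\frac1c, \tag{12}$$

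*and let $\kappa_c=\ell(s_c)$.*

*(i) If $\kappa\ge\kappa_c$, then $q_*=1$ and every feature has reliability $\ell^{-1}(\kappa)$.*

*(ii) If $\kappa<\kappa_c$, then the measured features have reliability $s_*=s_\circ(cd_*/b)$, and $q_*=\kappa/\ell(s_*)<1$.*

*(iii) The frontier $r_*$ is strictly increasing and strictly convex in $\kappa$ on $(0,\kappa_c]$.*

For the precision cost with $\kappa=1/a$, substitute $s=1/(1+a)$ in (12). The condition $\kappa<\kappa_c$ becomes

$$a>1\qquad\text{and}\qquad c>\frac{ab}{(a-1)\big(a^2(1+b)+a+b\big)}.$$

This is the condition in Proposition 3 of CJS. By Theorems 1 and 2, no technology with the same precision and no learning algorithm can circumvent it.

### 4.5 A note on increasing returns

CJS show that performance is convex in the noise variance, and conclude that investors with good infrastructure gain the most from improving it. That comparison does not account for the cost of removing noise. Corollary 2(iii) establishes increasing returns in the budget itself, after the technology is optimized, throughout the region where complexity is limited. Measuring one more feature removes its contribution from the residual variance, which makes every other coefficient easier to learn.

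The same region shows how costly maximal complexity can be. As $\kappa\to0$, the frontier is of order $\kappa$. Spreading the budget evenly gives $s\le2\kappa$ and, by Corollary 1, an R-squared of at most $b^2s^2/(cd_0)=O(\kappa^2)$.

## 5 Numerical illustration

Let $\Psi=I_P$, and suppose that a fraction $q$ of the features is measured with reliability $s$. By Corollary 1, $c$ times the limiting R-squared tends to $qs^2b^2/(1+b)^2$ as $c\to\infty$. The table compares four uses of a budget of $0.1$ bits per feature in this limit.

| Technology | $q$ | $s$ | Share of the frontier R-squared |
|---|---|---|---|
| Gaussian, all features | 1 | 0.129 | 30% |
| Gaussian, 8 bits per measured feature | 0.0125 | 1.000 | 22% |
| Signs of a subset of features | 0.1 | $2/\pi$ | 72% |
| Optimal, 0.906 bits per measured feature | 0.110 | 0.715 | 100% |

Both maximal complexity and high precision lose more than two thirds of the attainable predictability.

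## 6 Conclusion

We determined the best forecasting and timing performance that a fixed information budget allows. Because coefficients must be learned from the same noisy measurements that are used to forecast, a feature should be measured with a minimum level of reliability or ignored. Every technology that attains the optimal R-squared obeys this rule.

Our results assume Gaussian features and a technology that acts on each period separately and is fixed before the sample. They do not cover an investor who redesigns her measurements as she learns, or who exploits prior knowledge that $\beta$ is sparse. We leave the frontier in those settings open.

## A Proofs

Constants $C$ depend neither on $P$ nor on the technology. Let

$$m=\mathbb E[X\mid M],\qquad w=P^{-1/2}\Gamma^{1/2}(X-m),\qquad\theta=\sqrt{P/b}\,\beta\sim N(0,I).$$

Then $x=P^{-1/2}\Gamma^{1/2}m$ and $R=(x+w)^\intercal\theta+\epsilon$. The vector $x+w$ is $N(0,\Gamma/P)$, and $x$ is its conditional mean. By Jensen's inequality, every moment of $|x|$, $|w|$, $\sigma$, and $D$ is bounded uniformly. For the same reason, every fixed vector $u$ satisfies

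$$\mathbb E(u^\intercal x)^2\le L|u|^2/P,\qquad\mathbb E(u^\intercal x)^4\le3L^2|u|^4/P^2. \tag{13}$$

Since $\operatorname{Var}(|x+w|^2)\le2L^2/P$, we also have, in $L^2$,

$$1+|x+w|^2\to d_0,\qquad\sigma^2+|x|^2=1+\mathbb E\big[|x+w|^2\mid M\big]\to d_0. \tag{14}$$

### A.1 Proof of Proposition 1

Let $G_{-t}$ be $G$ with observation $t$ removed. By the Sherman–Morrison formula and $\sigma_t\ge1$,

$$0\le u^\intercal G_{-t}u-u^\intercal Gu\le(u^\intercal G_{-t}x_t)^2 .$$

The matrix $G_{-t}$ is independent of $x_t$ and has norm at most one. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and (13) give

$$\operatorname{Var}(u^\intercal Gu)\le\sum_t\mathbb E(u^\intercal G_{-t}x_t)^4\le C|u|^4/P.$$

Since $x$ is independent of $G$, it follows that

$$\mathbb E\big(x^\intercal(G-\bar G)x\big)^2\le C/P. \tag{15}$$

Let $G_+=(G^{-1}+xx^\intercal/\sigma^2)^{-1}$. Take expectations in $I=G_+G_+^{-1}$, and use exchangeability of the $T+1$ messages and the Sherman–Morrison formula:

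$$I=\mathbb E[G_+]+(T+1)\,\mathbb E\left[\frac{Gxx^\intercal}{\sigma^2+x^\intercal Gx}\right].$$

We have $\|G_+-G\|_1\le1$. Replacing the denominator by $D$ changes the last term by at most $(T+1)\,\mathbb E[|x|^2|x^\intercal(G-\bar G)x|]\le C\sqrt P$ in trace norm. After this replacement, the expectation factorizes as $\bar GN/P$. Since $\|N\|\le L$, we obtain

$$\|I-\bar G(I+N/c)\|_1=o(P).$$

Multiplying on the right by $(I+N/c)^{-1}$, whose norm is at most one, proves the second claim.

Finally, divide (6) by $D$ and take expectations:

$$1=\mathbb E[\sigma^2/D]+\tau(\bar GN)=\mathbb E[\sigma^2/D]+\tau(N)-\tau(\phi_1(N))+o(1).$$

As $\tau(N)=\mathbb E[|x|^2/D]$, equation (7) follows from (14). ∎

### A.2 Proof of Proposition 2

We first show that the unmeasured signal acts as Gaussian noise. This is a conditional central limit theorem of the type in Diaconis and Freedman (1984) and Reeves (2017), and we include a direct proof. Let

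$$K=\operatorname{Cov}(w\mid M),\qquad\omega=\operatorname{tr}K=\sigma^2-1,\qquad\chi(\xi)=\mathbb E\big[e^{i\xi w^\intercal\theta}\mid M,\theta\big].$$

**Lemma 2.** *For regular technologies, $\mathbb E\|K\|_F\to0$, $\chi(\xi)-e^{-\xi^2\omega/2}\to0$ in $L^2$ for each $\xi\in\mathbb R$, and*

$$\delta_P:=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(R\mid M,\theta)\,\big\|\,N(x^\intercal\theta,\sigma^2)\big)\to0 .$$

*Proof.* Regularity gives $\mathbb E\|K\|\le L\,\mathbb E\|V\|/P\to0$. Let $w'$ be an independent copy of $w$ given $M$. By the Cauchy–Schwarz inequality,

$$\mathbb E|w^\intercal w'|\le\mathbb E\|K\|_F\le\mathbb E\sqrt{\omega\|K\|}\to0,\qquad\mathbb E|x^\intercal w|\le\mathbb E\sqrt{|x|^2\|K\|}\to0 .$$

Since $|w|^2=|x+w|^2-|x|^2-2x^\intercal w$, (14) gives $|w|^2-\omega\to0$ in $L^1$. Therefore,

$$\varepsilon_P:=\mathbb E\big||w|^2-\omega\big|+\tfrac12\,\mathbb E\big||w-w'|^2-2\omega\big|\to0 .$$

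Integrating over the Gaussian vector $\theta$ gives

$$\mathbb E\big|\chi(\xi)-e^{-\xi^2\omega/2}\big|^2=\mathbb E\Big[e^{-\xi^2|w-w'|^2/2}-2e^{-\xi^2(\omega+|w|^2)/2}+e^{-\xi^2\omega}\Big]\le\xi^2\varepsilon_P .$$

Let $p$ be the density of $U=w^\intercal\theta+\epsilon$ given $(M,\theta)$, and let $g$ be the $N(0,\sigma^2)$ density. By Plancherel's theorem,

$$\mathbb E\int(p-g)^2\le\frac{\varepsilon_P}{2\pi}\int\xi^2e^{-\xi^2}\,\mathrm d\xi\le\varepsilon_P .$$

Because $p\le(2\pi)^{-1/2}$, we have $1+\log(p/g)(y)\le\Lambda(y):=1+\log\sigma+y^2/2$. Using $g\log(p/g)\le p-g$ on the set $\{p\ge g\}$, we get

$$p\log(p/g)\le(p-g)_+\,\Lambda\le|p-g|^{1/2}\cdot(1+y^2)^{-1/4}\cdot(1+y^2)^{1/4}p^{1/2}\Lambda .$$

Hölder's inequality with exponents $(4,4,2)$ now yields

$$\delta_P\le(\pi\varepsilon_P)^{1/4}\Big(\mathbb E\big[(1+U^2)^{1/2}\Lambda(U)^2\big]\Big)^{1/2}\le C\varepsilon_P^{1/4}.\qquad∎$$

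**Lemma 3.** *For regular technologies, there is a vector $\theta'$ whose law given $\mathcal T$ is $N(\hat\theta,G)$, such that $(\theta,\theta',\mathcal T)$ is independent of $(X,M,\epsilon)$ and $x^\intercal(\theta-\theta')\to0$ in $L^2$.*

*Proof.* Consider an auxiliary law of $(\theta,\mathcal T)$. Under it, $(\theta,M_1,\dots,M_T)$ has its true law, and the returns are conditionally independent with laws $N(x_t^\intercal\theta,\sigma_t^2)$. The posterior of $\theta$ under the auxiliary law is $N(\hat\theta,G)$.

The true returns are also conditionally independent, so the divergence of the true law from the auxiliary law is $T\delta_P$. By the chain rule,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\theta\mid\mathcal T)\,\big\|\,N(\hat\theta,G)\big)\le T\delta_P .$$

Talagrand's (1996) inequality states that the squared quadratic Wasserstein distance from any law to a Gaussian law with covariance $G\preceq I$ is at most twice the divergence. Coupling optimally given $\mathcal T$, we obtain $\mathbb E|\theta-\theta'|^2\le2T\delta_P$. By (13), $\mathbb E(x^\intercal(\theta-\theta'))^2\le2LT\delta_P/P\to0$. ∎

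*Proof of Proposition 2.* The bounds on $D_\infty$ follow from $1\le D\le\sigma^2+|x|^2$ and (14).

(i) Since $\mathbb E[w\mid\mathcal F,\theta]=0$,

$$\mu=\mathbb E[x^\intercal\theta\mid\mathcal F],\qquad\operatorname{Var}(R\mid\mathcal F)=1+\operatorname{Var}(x^\intercal\theta\mid\mathcal F)+\mathbb E[\theta^\intercal K\theta\mid\mathcal F].$$

By Lemma 3, the conditional mean and standard deviation of $x^\intercal\theta$ differ from $\hat\mu$ and $(x^\intercal Gx)^{1/2}$ by terms that vanish in $L^2$. Also, $\mathbb E|\theta^\intercal K\theta-\omega|\le\sqrt2\,\mathbb E\|K\|_F\to0$. Together with (15), this proves (i).

(ii) Fix $\xi$. By Lemmas 2 and 3 and (15), with errors that vanish in $L^1$,

$$\mathbb E[e^{i\xi R}\mid\mathcal F]=e^{-\xi^2/2}\,\mathbb E\big[e^{i\xi x^\intercal\theta}\chi(\xi)\mid\mathcal F\big]=e^{i\xi\hat\mu-\xi^2D/2}+o(1).$$

On the other hand, (14) gives

$$\mathbb E[e^{i\xi R}\mid M]=\mathbb E\big[e^{-\xi^2(1+|x+w|^2)/2}\mid M\big]=e^{-\xi^2d_0/2}+o(1).$$

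The pair $(D,\hat\mu)$ is tight by (i). Let $(D_\infty,\mu_\infty)$ be a limit in law along a subsequence. Since $D$ is a function of $M$, for every bounded continuous $\zeta$ the two displays give

$$\mathbb E\big[\zeta(D_\infty)e^{i\xi\mu_\infty-\xi^2D_\infty/2}\big]=e^{-\xi^2d_0/2}\,\mathbb E\,\zeta(D_\infty).$$

Hence the law of $\mu_\infty$ given $D_\infty$ is $N(0,d_0-D_\infty)$.

(iii) Insert (i) and (ii) in (3) and (4). The variable $D$ is uniformly integrable, and the integrand in (4) is bounded and continuous. ∎

### A.3 Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* Let $Y_h=hX+B_h$, where $B$ is an independent standard Brownian motion in $\mathbb R^P$. Let $m_h$ and $V_h$ be the mean and covariance of $X$ given $(M,Y_h)$. The endpoint $Y_h$ is sufficient for the path up to time $h$.

Conditionally on $M$, the filtering equation (Liptser and Shiryaev, 2001, Chapter 8) reads $\mathrm dm_h=V_h\,\mathrm d\tilde B_h$, where $\tilde B$ is the innovation Brownian motion. Therefore,

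$$\int_0^{h_0}\mathbb E\|V_h\|_F^2\,\mathrm dh=\mathbb E|m_{h_0}-m_0|^2\le P .$$

With $h_0=P^{-1/2}$, some $h\in(0,h_0]$ satisfies $\mathbb E\|V_h\|_F^2\le P^{3/2}$. Hence $\mathbb E\|V_h\|\le P^{3/4}$.

Use the message $(M,Y_h)$. Its two parts are independent given $X$, so mutual information is subadditive and Fisher information is additive. The Shannon cost increases by at most $\frac12\log(1+h)$, and the precision cost increases by $h$. ∎

*Proof of Corollary 1.* Regularity follows from $\|V\|\le1+\|V-(I-S)\|_1$. With the deterministic matrix $B=\Gamma^{1/2}\bar G\Gamma^{1/2}$, we have

$$D=1+P^{-1}\mathbb E[X^\intercal BX\mid M]+\tau\big((\Gamma-B)V\big).$$

The second term has variance at most $2L^2/P$, and the third is within $o(1)$ of a constant in $L^1$. Thus $D-\mathbb E D\to0$ in $L^1$.

Along any subsequence with $\mathbb ED\to d$, the identity $\mathbb E[mm^\intercal]=I-\mathbb EV$ gives $\|N-\Gamma S/d\|_1=o(P)$. Since $\phi_1(n/d)=\phi_d(n)/d$, equation (7) becomes $d_0-d=\mathbb E_\nu\phi_d(\gamma s)$. Hence $d=d(\nu)$. ∎

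### A.4 Proof of Proposition 3

The value of (9) is concave in $\kappa$, because the objective and the constraint are linear in $\nu$. It is strictly increasing in $\kappa$, because raising every $\ell(s)$ by a constant raises the objective when $H\ne\delta_0$. So it has a supergradient $\lambda>0$ at $\kappa$.

Consequently, every maximizer exhausts the budget and maximizes $\mathbb E_\nu\psi_\gamma(s)$ among all laws with first marginal $H$ and finite cost, where

$$\psi_\gamma(s)=\phi_d(\gamma s)-\lambda\ell(s).$$

Maximizers of $\psi_\gamma$ satisfy $\lambda\ell(s)\le L$, so they are bounded away from one. It follows that, under every optimal $\nu$, $s$ almost surely maximizes $\psi_\gamma$.

For $\gamma>0$, the derivative $\psi_\gamma'(s)$ has the sign of $\gamma\phi_d'(\gamma s)/\ell'(s)-\lambda$. The function $\phi_d'(n)=1-(cd)^2/(n+cd)^2$ is concave, and $1/\ell'(s)$ equals $2(1-s)$ or $(1-s)^2$. Hence $\gamma\phi_d'(\gamma s)/\ell'(s)$ is strictly log-concave on $(0,1)$ and vanishes at both ends. Therefore, $\psi_\gamma$ has at most one positive local maximizer, namely the larger root $s(\gamma)$. This root increases in $\gamma$ because $\gamma\phi'_d(\gamma s)$ does.

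Let $J(\gamma)=\max_{0<s<1}\phi_d(\gamma s)/\ell(s)$. The maximum is attained because the ratio vanishes at both ends. The function $J$ is convex and strictly increasing, with $J(\gamma)\le2\gamma$. So there is a unique $\gamma_*>0$ with $J(\gamma_*)=\lambda$.

The set of maximizers of $\psi_\gamma$ is $\{0\}$ for $\gamma<\gamma_*$, $\{0,s(\gamma_*)\}$ for $\gamma=\gamma_*$, and $\{s(\gamma)\}$ for $\gamma>\gamma_*$. The binding budget forces $\gamma_*\le L$ and determines the split of an atom at $\gamma_*$. This proves uniqueness.

Finally, $s(\gamma_*)$ attains $J(\gamma_*)$. With $k=cd/\gamma$,

$$s\,\frac{\partial}{\partial s}\log\frac{\phi_d(\gamma s)}{\ell(s)}=1+\frac{k}{s+k}-\eta(s). \tag{16}$$

The right-hand side decreases in $s$ and vanishes at $s_\circ(k)$. Hence $s(\gamma_*)=s_\circ(cd/\gamma_*)$. ∎

### A.5 Proof of Theorem 1

We need three lemmas.

**Lemma 4.** *Let $\mathcal C(Q)<\infty$. Fix a deterministic orthonormal basis, and let $v_j=\exp\mathbb E\log V_{jj}$ in this basis. Then $0<v_j\le1$ and $P^{-1}\sum_j\ell(1-v_j)\le\mathcal C(Q)$.*

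*Proof.* Jensen's inequality gives $v_j\le\mathbb EV_{jj}\le1$. For the Shannon cost, the maximum entropy property of the Gaussian law and Hadamard's inequality give

$$I(X;M)\ge-\tfrac12\,\mathbb E\log\det V\ge-\tfrac12\sum_j\log v_j. \tag{17}$$

For the precision cost, we use the van Trees argument (Gill and Levit, 1995). Let $\rho=\nabla_X\log p(M\mid X)$. The posterior density of $X$ has the square-integrable score $\rho-X$. Integration by parts gives

$$\mathbb E[\rho_j-X_j\mid M]=0,\qquad\mathbb E[(\rho_j-X_j)X_j\mid M]=-1 .$$

The second identity implies $\mathbb E[\rho_jX_j]=0$. The Cauchy–Schwarz inequality gives $V_{jj}\,\mathbb E[(\rho_j-X_j)^2\mid M]\ge1$. Therefore,

$$1/v_j\le\mathbb E[1/V_{jj}]\le1+\mathbb E\rho_j^2 .$$

Since $\ell(1-v_j)=1/v_j-1$, summing over $j$ completes the proof. ∎

**Lemma 5.** *Let $S$ be symmetric with eigenvalues $1\ge s_1\ge\dots\ge s_P\ge0$, and let $a_1\ge\dots\ge a_P$ be the eigenvalues of $\Gamma^{1/2}S\Gamma^{1/2}$. Then*

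$$\sum_j\phi_d(\gamma_js_j)-\sum_j\phi_d(a_j)\ge\frac{(cd)^2}{(L+cd)^3}\sum_j(\gamma_js_j-a_j)^2 .$$

*Proof.* Horn's inequality for the singular values of $S^{1/2}\Gamma^{1/2}$ gives $\prod_{j\le n}a_j\le\prod_{j\le n}\gamma_js_j$ for every $n$. This implies $\sum_{j\le n}a_j\le\sum_{j\le n}\gamma_js_j$ for every $n$ (Bhatia, 1997, Chapters II and III).

The numbers $\phi_d'(a_j)$ are nonnegative and nonincreasing in $j$. Summation by parts therefore gives $\sum_j\phi_d'(a_j)(\gamma_js_j-a_j)\ge0$. The claim follows from Taylor's formula, since $\phi_d''\ge2(cd)^2/(L+cd)^3$ on $[0,L]$. ∎

**Lemma 6.** *The function $z\mapsto f(1-e^z)$ is decreasing and concave on $(-\infty,0]$.*

*Proof.* By continuity, it suffices to consider $z<0$. Write $e^z=y^2/(1+y^2)$ with $y>0$, and let $g_n(y)=\int_0^\infty t^ne^{-yt-t^2/2}\,\mathrm dt$. Then $g_n'=-g_{n+1}$, and integration by parts gives $g_{n+1}+yg_n=ng_{n-1}$ for $n\ge1$.

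From $y/(y^2+Z^2)=\int_0^\infty e^{-yt}\cos(tZ)\,\mathrm dt$ we get $f(1-e^z)=1-yg_0(y)$. Since $(yg_0)'=g_2$ and $\mathrm dy/\mathrm dz=y(1+y^2)/2$,

$$-\frac{\mathrm d}{\mathrm dz}f(1-e^z)=\tfrac12\,y(1+y^2)\,g_2(y)>0 .$$

This expression is nondecreasing in $y$ provided that

$$\xi:=\frac{g_3}{g_2}\le\zeta:=\frac{1+3y^2}{y(1+y^2)} .$$

The relations $g_4+yg_3=3g_2$ and $g_3^2\le g_2g_4$ give $\xi^2+y\xi\le3$. On the other hand, $y\zeta=3-2/(1+y^2)$ and $\zeta^2\ge2/(1+y^2)$, so $\zeta^2+y\zeta\ge3$. Hence $\xi\le\zeta$. ∎

*Proof of Theorem 1(i).* Additional information cannot lower $\mathcal R^2$ or $\mathrm{SR}$. By Lemma 1, we may therefore assume that the technologies are regular. Define

$$\alpha=\mathbb E[1/D],\qquad\bar d=\exp\mathbb E\log D,\qquad\tilde V=\mathbb E[V/D].$$

By Jensen's inequality, $\alpha\ge1/\bar d$.

*Step 1: extract an allocation.* Apply Lemma 4 in an eigenbasis of $\tilde V$. Let $S$ be the matrix that is diagonal in this basis with entries $1-v_j$. Its eigenvalues $s_1\ge\dots\ge s_P$ lie in $[0,1)$ and satisfy $P^{-1}\sum_j\ell(s_j)\le\kappa+o(1)$. Jensen's inequality gives

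$$\tilde V_{jj}=\mathbb E[V_{jj}/D]\ge\exp\big(\mathbb E\log V_{jj}-\mathbb E\log D\big)=v_j/\bar d .$$

Both $\tilde V$ and $S$ are diagonal in this basis, so

$$\tilde V\succeq(I-S)/\bar d. \tag{18}$$

*Step 2: bound $N$.* Let $\Delta=\mathbb E[(XX^\intercal-I)/D]$. Because $D\ge1$,

$$\|\Delta\|_F^2=\mathbb E\big[(X^\intercal\Delta X-\operatorname{tr}\Delta)/D\big]\le\sqrt2\,\|\Delta\|_F .$$

Thus $\tau(|\Delta|)\le\sqrt{2/P}$, where $|\Delta|=(\Delta^2)^{1/2}$. Since $D$ is a function of $M$, we have $\mathbb E[mm^\intercal/D]=\alpha I+\Delta-\tilde V$. By (18), $N\preceq A/\bar d+B$, where

$$A=\Gamma^{1/2}S\Gamma^{1/2},\qquad B=\Gamma^{1/2}\big((\alpha-1/\bar d)I+|\Delta|\big)\Gamma^{1/2}\succeq0 .$$

Moreover, $\tau(B)=(\alpha-1/\bar d)(d_0-1)+o(1)$.

*Step 3: compare.* Ordered eigenvalues are monotone in the semidefinite order, and $\phi_1$ is increasing and 1-Lipschitz. Hence (7) and Lemma 5 give

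$$\begin{aligned}\alpha d_0-1+o(1)=\tau(\phi_1(N))&\le\tau\big(\phi_1(A/\bar d+B)\big)\\&\le\tau(\phi_{\bar d}(A))/\bar d+\tau(B)\\&\le\frac1{\bar dP}\sum_j\phi_{\bar d}(\gamma_js_j)+\tau(B).\end{aligned} \tag{19}$$

Substitute the expression for $\tau(B)$ and multiply by $\bar d$, which is bounded:

$$(d_0-\bar d)+(\alpha\bar d-1)\le\frac1P\sum_j\phi_{\bar d}(\gamma_js_j)+o(1). \tag{20}$$

The term $\alpha\bar d-1$ is nonnegative. It is the penalty for measuring different periods with different accuracy.

*Step 4: pass to the limit.* Every subsequence has a further subsequence along which $D$ converges in law to some $D_\infty$ and the empirical law of $(\gamma_j,s_j)$ converges to some $\nu$. By lower semicontinuity of $\ell$, the law $\nu$ is an allocation. By uniform integrability, $\bar d\to d:=\exp\mathbb E\log D_\infty$.

Now (20) gives $d_0-d\le W(d)$, so $d\ge d_*$. That is,

$$\mathbb E\log D_\infty\ge\log d_*. \tag{21}$$

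Jensen's inequality gives $\mathbb ED_\infty\ge d_*$. Together with Lemma 6, it also gives

$$\mathbb Ef(1-D_\infty/d_0)\le f(1-d/d_0)\le f(r_*).$$

Both bounds now follow from Proposition 2(iii). ∎

*Proof of Theorem 1(ii).* By Proposition 3, $\nu_*$ is supported on $\{s\le\bar s\}$ for some $\bar s<1$, and $\mathbb E_{\nu_*}\ell(s)=\kappa$.

Approximate $\nu_*$ by $P$-point empirical laws on $[0,L]\times[0,\bar s]$. Sort the points in decreasing order of their first coordinate, and replace these coordinates by $\gamma_1,\dots,\gamma_P$. The limit is unchanged because both sets of first coordinates have limiting law $H$. Since $\ell$ is convex with $\ell(0)=0$, we may multiply all the $s_j$ by a factor $1-o(1)$ so that $P^{-1}\sum_j\ell(s_j)\le\kappa$.

For the resulting Gaussian technologies, Corollary 1 gives $D\to d_*$. By Proposition 2, the R-squared of $\hat\mu$ tends to $r_*$. The position $\hat\pi$ is bounded, so Proposition 2(i) and (ii) show that $\mathbb E[\hat\pi R]$ and $\mathbb E[\hat\pi^2R^2]$ both equal

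$$\mathbb E\big[\hat\mu^2/(\hat\mu^2+d_*)\big]+o(1)=f(r_*)+o(1).$$

Hence its Sharpe ratio tends to $\sqrt{f(r_*)}$. ∎

*Proof of Theorem 1(iii).* Take the $s_j$ from part (ii), and let $V_*=\sum_j(1-s_j)u_ju_j^\intercal$. The rate-distortion theorem (Cover and Thomas, 2006, Chapter 10) states that, for fixed $\varrho\ge0$, $n$ independent standard Gaussians can be encoded with at most $e^{n\varrho}$ codewords and average squared error $e^{-2\varrho}+o(1)$ as $n\to\infty$.

Fix $\varepsilon>0$ and round each $\ell(s_j)$ down to a multiple of $\varepsilon$. This partitions the coordinates $u_j^\intercal X$ into a bounded number of groups. Encode each group with at least $\sqrt P$ members at its rounded rate, and discard the other groups.

The resulting encoder has at most $e^{\kappa P}$ messages. Since $(1-s_j)^{-1}=e^{2\ell(s_j)}$ is bounded, it satisfies $\mathbb E\,\tau(V_*^{-1}V)\le e^{2\varepsilon}+o(1)$. Letting $\varepsilon\to0$ slowly, we obtain $\mathbb E\,\tau(V_*^{-1}V)\le1+o(1)$.

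By (17), $-\mathbb E\log\det V\le2\kappa P=-\log\det V_*+o(P)$. Thus the eigenvalues $y_j$ of $V_*^{-1/2}VV_*^{-1/2}$ satisfy

$$\mathbb E\sum_j(y_j-1-\log y_j)=o(P).$$

For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with $|y-1|\le\varepsilon+C_\varepsilon(y-1-\log y)$ for all $y>0$. Hence $\mathbb E\|V-V_*\|_1\le\mathbb E\sum_j|y_j-1|=o(P)$. Corollary 1 applies, and we conclude as in part (ii). ∎

### A.6 Proof of Theorem 2

Denote the given technologies by $Q^\circ$ and their augmentations from Lemma 1 by $Q$. Symbols without a superscript refer to $Q$. Since $\mathcal R^2(Q^\circ)\le\mathcal R^2(Q)$, Theorem 1 gives $\mathcal R^2(Q)\to r_*$. It suffices to work along a subsequence as in Step 4 above.

*Step 1: the augmented technology.* Proposition 2 gives $\mathbb ED_\infty=d_*$. By (21) and strict concavity of the logarithm, $D_\infty=d_*$ almost surely. Therefore $\bar d\to d_*$, $\alpha\to1/d_*$, and $\tau(B)\to0$.

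The left-hand side of (19) tends to $W(d_*)/d_*$. The right-hand side tends to $\mathbb E_\nu\phi_{d_*}(\gamma s)/d_*$, which is no larger. So every inequality in (19) is asymptotically an equality, and $\nu=\nu_*$ by Proposition 3. Lemma 5 then shows that the eigenvalue distribution of $A$ converges to the law of $\gamma s$ under $\nu_*$.

Let $n_j\le n_j'$ be the ordered eigenvalues of $N$ and of $A/\bar d+B$. Since $\phi_1$ is convex and $\phi_1(0)=0$,

$$\phi_1\Big(P^{-1}\sum_j(n_j'-n_j)\Big)\le P^{-1}\sum_j\big(\phi_1(n_j')-\phi_1(n_j)\big)\to0 .$$

The matrix $A/\bar d+B-N$ is positive semidefinite, so its trace norm is $o(P)$. Hence $\|d_*N-A\|_1=o(P)$.

Let $\Omega=b\operatorname{Cov}(\hat F)=P\,\mathbb E[xx^\intercal]$. Then

$$\|\Omega-d_*N\|_1\le P\,\mathbb E\big[|x|^2|1-d_*/D|\big]=o(P). \tag{22}$$

Thus $\Omega$ has the stated limiting eigenvalue distribution.

*Step 2: the original technology.* We have $x^\circ=\mathbb E[x\mid M^\circ]$, so

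$$\Xi:=\Omega-\Omega^\circ=P\,\mathbb E\big[(x-x^\circ)(x-x^\circ)^\intercal\big],\qquad0\preceq\Xi\preceq\Omega\preceq LI .$$

Since $\mathcal F^\circ\subset\mathcal F$ and both R-squared values tend to $r_*$, we have $\mathbb E(\mu-\mu^\circ)^2=\mathbb E\mu^2-\mathbb E(\mu^\circ)^2\to0$. By Proposition 2(i), $\hat\mu-\mu^\circ\to0$ in $L^2$.

The variable $\mu^\circ$ is a function of $(\mathcal T,M^\circ)$, and the best approximation of $\hat\mu$ by such a function is $(x^\circ)^\intercal\hat\theta$. Consequently,

$$\tau\big(\Xi\,\mathbb E[\hat\theta\hat\theta^\intercal]\big)=\mathbb E\big((x-x^\circ)^\intercal\hat\theta\big)^2\to0 .$$

Given the training messages, $R_{t+1}R_{t'+1}$ has expectation $x_t^\intercal x_{t'}+\sigma_t^2\mathbf 1_{t=t'}$. Substituting in (5) gives $\mathbb E[\hat\theta\hat\theta^\intercal]=I-\bar G$.

By Proposition 1, $I-\bar G$ is within $o(P)$ in trace norm of $N(N+cI)^{-1}\succeq N/(L+c)$. Hence $\tau(\Xi N)\to0$, and (22) gives

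$$\tau(\Xi^2)\le\tau(\Xi\,\Omega)\to0 .$$

By the Hoffman–Wielandt inequality, $\Omega^\circ$ and $\Omega$ have the same limiting eigenvalue distribution. ∎

### A.7 Proof of Corollary 2

Here $H=\delta_b$. By Proposition 3, the maximizer in (9) places mass $q$ at one reliability $s$ and the remaining mass at zero, with $q\ell(s)=\kappa$. Thus

$$W(d)=\kappa\max_{s:\ \ell(s)\ge\kappa}\frac{\phi_d(bs)}{\ell(s)}. \tag{23}$$

By (16), the maximum is attained at $s=\max\{s_\circ(cd/b),\ell^{-1}(\kappa)\}$. Because $W$ is continuous and strictly increasing in $\kappa$, the root $d_*$ is continuous and strictly decreasing in $\kappa$.

On $(0,s_\infty)$, the left-hand side of (12) is a product of positive, strictly decreasing functions, and it runs from $\infty$ to $0$. So $s_c$ is well defined. Let

$$d_c=\frac bc\cdot\frac{s_c\,(\eta(s_c)-1)}{2-\eta(s_c)},$$

so that $s_\circ(cd_c/b)=s_c$ by (11). Equation (12) says that (8) equals one at $d=d_c$ when $\nu$ is the point mass at $(b,s_c)$. For $\kappa=\kappa_c$, this $\nu$ attains $W(d_c)$. Hence $d_*=d_c$ at $\kappa=\kappa_c$.

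If $\kappa<\kappa_c$, then $d_*>d_c$, so $s_\circ(cd_*/b)>s_c>\ell^{-1}(\kappa)$. If $\kappa\ge\kappa_c$, the reverse weak inequalities hold. This proves (i) and (ii).

For $\kappa\le\kappa_c$, the constraint in (23) can be dropped at $d=d_*$. With $d_*=d_0(1-r_*)$, equation (10) becomes

$$\kappa=\min_{0<s<1}\ \frac{d_0\,\ell(s)}{b^2s^2}\;r_*\big(bs+cd_0(1-r_*)\big).$$

The right-hand side is an attained minimum of strictly concave functions of $r_*$, so it is strictly concave. Since $r_*$ is continuous and strictly increasing in $\kappa$, it is strictly convex on $(0,\kappa_c]$. ∎
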